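\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}

\title{A Short Proof of the Score Identity\\ for Distributional Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Distributional Principal Autoencoder chooses its encoder to minimize the spread of the data given the code. A theorem of Leban relates the level sets of an optimal encoder to the score of the data density. We prove this theorem in about a page, under its original assumptions and for every exponent $\beta>0$, using cutoff functions and the inverse function theorem. The proof also shows that the identity is degenerate: with denominators cleared, both sides are zero, and no optimal encoder exists when the latent dimension is below the ambient one. A Gaussian example shows that the identity is false if optimality is weakened to stationarity, or to optimality among affine encoders. The same zero-loss principle gives a short proof of Leban's second theorem, on extraneous latent coordinates.
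\end{abstract}

\section{Introduction}

The Distributional Principal Autoencoder (DPA) of Shen and Meinshausen \cite{SM} pairs an encoder with a decoder that samples from the conditional law of the data given the code. The encoder is chosen to make this law as concentrated as possible. The main theorem of Leban \cite{Leban} is a pointwise identity on the level sets of an optimal encoder, involving their mean, their variance and the data score. The argument given there, the only one we know, computes the first variation of the objective. It differentiates Dirac distributions, integrates by parts, estimates a flux through a tube around the level set, and localizes with a partition of unity.

None of these steps is needed if one computes the \emph{value} of the optimization problem. That value is zero, because a single smooth coordinate can label the cells of a fine grid. An optimal encoder is therefore injective on a set of probability one. A regular level set then carries its mass at one point, and the identity follows by substitution.

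This proves the theorem as stated, and it also shows that the theorem says less than it appears to. The identity is printed in \cite{Leban} as a quotient, with the zeros of the denominator excluded. We prove the stronger form with denominators cleared, but find that the excluded set carries \emph{all} the mass. The identity thus gives no information about the score. The two natural ways of relaxing its hypothesis lead to false statements.

The paper is organized as follows. Section~\ref{sec:score} states the score identity and the two lemmas behind it. Section~\ref{sec:ind} treats extraneous latents. Section~\ref{sec:ex} gives examples that mark the limits of the identity, Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:disc} concludes. The whole proof of the main theorem is in Appendix~\ref{app:main}.

\section{Optimal encoders lose nothing, and the score identity follows}
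\label{sec:score}

\subsection{Background and preliminaries}

Let $X$ have Lebesgue density $P$ on $\R^p$, and fix $1\le k\le p$ and $\beta>0$. An encoder is a map $e:\R^p\to\R^k$. Vectors and gradients are rows, and $D_e(y)$ is the $k\times p$ Jacobian.

\begin{definition}[Encoder objective \cite{SM}]
Given $e(X)$, draw $Y,Y'$ independently from the conditional law of $X$ given $e(X)$, called the \emph{oracle reconstructed distribution}. Set
\[
R_\beta(e)=\E\|Y-Y'\|^\beta\in[0,\infty].
\]
An encoder is \emph{optimal} if it is a global minimizer of $R_\beta$.
\end{definition}

The level set through $x$ is $\mathcal L_x=\{y:e(y)=e(x)\}$. On it we put the measure
\begin{equation}\label{eq:mu}
\mu_x(dy)=P(y)\,\delta\bigl(e(y)-e(x)\bigr)\,dy
:=\frac{P(y)}{\sqrt{\det\bigl(D_e(y)D_e^\top(y)\bigr)}}\;\mathcal H^{p-k}\big|_{\mathcal L_x}(dy).
\end{equation}
This is the standard meaning of the Dirac notation under Assumption~\ref{as:rank} below. Here $\mathcal H^{p-k}$ is Hausdorff measure, which is counting measure when $k=p$. The mass, center and unnormalized variance of the level set are
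\[
Z(x)=\mu_x(\mathcal L_x),\qquad
c(x)=\frac1{Z(x)}\int y\,\mu_x(dy),\qquad
V(x)=\int\|y-c(x)\|^2\,\mu_x(dy).
\]

\subsection{Results}

The assumptions are those of \cite[Section 2]{Leban}.

\begin{assumption}[Global]\label{as:global}
The density $P$ is $C^1$. Encoders range over the $C^1$ Lipschitz maps.
\end{assumption}

\begin{assumption}[Local rank]\label{as:rank}
$D_e(y)$ has rank $k$ for $\mathcal H^{p-k}$-almost every $y\in\mathcal L_x$.
\end{assumption}

Assumption~\ref{as:global} is in force throughout this section. Assumption~\ref{as:rank} concerns one level set of the encoder under study, and does not restrict its competitors. No moment of $X$ is assumed finite.

\begin{lemma}[The optimal value is zero]\label{lem:zero}
We have $\inf_e R_\beta(e)=0$. Every optimal encoder is injective on a Borel set of probability one.
\end{lemma}

\begin{lemma}[Regular points have distinct codes]\label{lem:inj}
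An encoder $e$ that is injective on a Borel set of probability one is injective on
\[
U=\{y:\ P(y)>0,\ \operatorname{rank}D_e(y)=k\}.
\]
\end{lemma}

\begin{theorem}[Score identity]\label{thm:main}
Let $e^*$ be optimal. Let $x$ be any point whose level set satisfies Assumption~\ref{as:rank} and has $Z(x)>0$. Then $Z(x)$, $c(x)$ and $V(x)$ are finite, and for every $y\in\mathcal L_x$,
\begin{equation}\label{eq:cleared}
\boxed{\;2P(y)\bigl(y-c(x)\bigr)D_{e^*}^\top(y)
=\Bigl(\frac{V(x)}{Z(x)}-\|y-c(x)\|^2\Bigr)\nabla P(y)\,D_{e^*}^\top(y).\;}
\end{equation}
In particular,
\begin{equation}\label{eq:quot}
\frac{2\bigl(y-c(x)\bigr)}{V(x)/Z(x)-\|y-c(x)\|^2}\,D_{e^*}^\top(y)
=\nabla\log P(y)\,D_{e^*}^\top(y)
\end{equation}
at every $y\in\mathcal L_x$ where the score is defined and the denominator is nonzero.
\end{theorem}

The proofs are in Appendix~\ref{app:main}. The lemmas make $\mu_x$ a point mass, so that both sides of \eqref{eq:cleared} vanish.

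Leban's theorem is \eqref{eq:quot} for $\beta=2$, almost every $x$ and almost every $y$, with finiteness of $Z,c,V$ as a hypothesis. The zero set of the denominator, called the \emph{critical shell}, is expressly excluded in the discussion following that theorem. Equation~\eqref{eq:cleared} is the form reached in \cite{Leban} just before dividing. Theorem~\ref{thm:main} therefore contains both forms of the original result. The same argument also determines their scope.

\begin{corollary}[The identity is degenerate]\label{cor:deg}
An optimal encoder exists if and only if $k=p$. Under the hypotheses of Theorem~\ref{thm:main}, $V(x)=0$, and $c(x)$ is the only point of $\mathcal L_x$ with positive density. This point lies on the critical shell.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Thus \eqref{eq:cleared} reads $0=0$ and \eqref{eq:quot} holds vacuously. The side remark in \cite{Leban} that the shell has measure zero is incorrect; see Section~\ref{sec:ex1}.

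\begin{remark}[Other conventions]
One may instead define $c$ and $V/Z$ as the mean and variance of the oracle reconstructed distribution, and read ``almost every $y$'' with respect to that law. Then Lemma~\ref{lem:zero} alone gives \eqref{eq:cleared}, since the law is almost surely $\delta_X$.

One may also minimize a nested objective $\sum_{m=1}^k\omega_mR_\beta(e_{1:m})$, with nonnegative weights not all zero. The encoders constructed for Lemma~\ref{lem:zero} use only their first coordinate, so this infimum is zero too. For a minimizer, some block $e_{1:m}$ has zero loss. Hence $e$ is injective on a set of probability one, which is all that the proof of Theorem~\ref{thm:main} uses.
\end{remark}

\section{Extraneous latents are uninformative for the same reason}
\label{sec:ind}

\subsection{Background and preliminaries}

Here $X$ may have any law on $\R^p$, in particular one carried by a manifold, and $\beta\in(0,2)$. Encoders $e$ and decoders $d$ are maps $\R^p\to\R^p$. From the expressivity assumed in \cite[Section 3]{Leban} we need only that $e=d=\mathrm{id}$ is admissible. Decoders are networks there, so we take them to be continuous. Appendix~\ref{app:ind} also covers Borel decoders.

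Let $Q_m(x)$ be the law of $d(e_{1:m}(x),\epsilon_{m+1:p})$, where $\epsilon$ is standard Gaussian. These laws are required to have finite $\beta$-th moments, so that the following losses are defined:
\[
S(Q,x)=\E_{Y\sim Q}\|x-Y\|^\beta-\tfrac12\,\E_{(Y,Y')\sim Q\otimes Q}\|Y-Y'\|^\beta,
\qquad L_m[e,d]=\E\,S\bigl(Q_m(X),X\bigr).
\]
Strict propriety of the energy score \cite{GR}, applied to the law $\delta_x$, says that
\begin{equation}\label{eq:proper}
S(Q,x)\ge0,\quad\text{with equality if and only if } Q=\delta_x.
\end{equation}

\begin{definition}[Best-approximating pair \cite{Leban}]
A pair $(e^*,d^*)$ is \emph{$K'$-best-approximating} if it minimizes $\sum_{m=0}^{K'}L_m$ and satisfies $L_{K'}[e^*,d^*]=\min_{e,d,m}L_m[e,d]$.
\end{definition}

\subsection{Results}

\begin{theorem}[Extraneous latents]\label{thm:ind}
A $K'$-best-approximating pair minimizes $\sum_{m=0}^pL_m$, and $Q_m(X)=\delta_X$ almost surely for all $m\ge K'$. For every $m>K'$,
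\[
X\perp\!\!\!\perp e^*_m(X)\mid e^*_{1:K'}(X),
\qquad I\bigl(X;e^*_m(X)\mid e^*_{1:K'}(X)\bigr)=0.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ind}. The minimum in the definition is zero, so the first $K'$ coordinates determine $X$. Although \cite{Leban} calls the pair ``the'' optimal solution, it cannot be literally unique. Reversing the sign of a latent coordinate in both maps preserves every $L_m$.

\section{Examples}
\label{sec:ex}

\subsection{The critical shell must be excluded}
\label{sec:ex1}

Take $k=p$, a Gaussian density, and the optimal encoder $e^*(y)=y$. Then $\mathcal L_x=\{x\}$, $Z(x)=P(x)>0$, $c(x)=x$ and $V(x)=0$. All hypotheses hold, and the left side of \eqref{eq:quot} is $0/0$. If the original theorem were read as also asserting that its quotient is defined almost everywhere, it would be false.

\subsection{Stationary and best affine encoders violate the identity}

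In \cite{SM} the objective may be minimized over a prescribed class, such as the linear maps. One might hope for a nondegenerate identity in that setting, or at stationary points. A single example rules out both.

\begin{proposition}[The first principal component]\label{prop:gauss}
Let $X\sim N(0,\operatorname{diag}(4,1))$, $k=1$, $\beta=2$ and $e_0(y)=y_1$.
\begin{enumerate}
\item[(a)] The encoder $e_0$ minimizes $R_2$ among affine encoders.
\item[(b)] For every $C^1$ Lipschitz $\eta$, we have $R_2(e_0+t\eta)=R_2(e_0)+O(t^2)$ as $t\to0$.
\item[(c)] Every level set satisfies Assumption~\ref{as:rank}, with $Z,c,V$ finite and $Z>0$. Yet \eqref{eq:cleared} and \eqref{eq:quot} fail whenever $x_1\ne0$ and $y_2\ne\pm1$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. The argument in \cite{Leban} uses optimality only through the vanishing of the first variation, so (b) and (c) show that it has a gap. The appendix identifies a step that fails.

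There is no conflict with the absolute cosines of $1.00$ in \cite[Table 1]{Leban}, which are reported for one latent component at a time. The normal space of one component is a line, and any two nonzero vectors in a line have absolute cosine one.

\section{Related work}
\label{sec:rel}

Theorems~\ref{thm:main} and~\ref{thm:ind} are slightly strengthened forms of statements due to Leban \cite{Leban}. Shen and Meinshausen \cite{SM} note that an invertible encoder has point masses as its conditional laws. They also show that $\beta=2$ gives the usual autoencoder objective, and that linear encoders of Gaussian data recover PCA. Proposition~\ref{prop:gauss}(a) is an instance of the last fact.

The phenomenon behind Lemma~\ref{lem:zero} is well known. Leli\`evre et al.\ \cite[Section 2.2]{LPSZ} and Franco et al.\ \cite[Section 4.1]{FFMZ} point out that space-filling curves defeat an unconstrained bottleneck. Kvalheim and Sontag \cite{KS} obtain small reconstruction error by discarding a set of small measure and encoding the remaining pieces separately. Our construction uses this device, with cutoffs chosen to keep the encoder Lipschitz and to allow heavy tails. Lemma~\ref{lem:inj} is a routine use of the inverse function theorem. The nonexistence statement in Corollary~\ref{cor:deg} is close to the converse bounds of analog compression \cite{WV,GK}. Our contribution is the observation that these elementary facts prove the score identity and determine its content.

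The variational side belongs to the theory of principal curves \cite{HS}. Duchamp and Stuetzle \cite{DS} showed that planar principal curves are saddle points. Gerber \cite{Gerber} reaches the corresponding conclusion for critical points of the autoencoder risk with nonzero loss, which anticipates the message that minimizers are lossless. The first-order condition derived formally in \cite[Eq.~12]{LPSZ} makes each residual orthogonal to the surface of conditional means, and contains no score term.

\section{Discussion}
\label{sec:disc}

Both theorems follow from one fact: their optimality hypotheses force zero loss. For the score identity this gives a proof with no variation of the objective, valid for all $\beta>0$. It also shows that the identity cannot be used to recover the score.

These conclusions concern exact population optima. They do not contradict the good empirical performance of trained DPAs reported in \cite{SM,Leban}. They suggest that an explanation of it will have to use something absent from the unconstrained objective, such as limited capacity, noise, or the training dynamics.

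\appendix
\section{Theoretical Appendix}

\subsection{Notation summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$P$ & Density of the data $X\in\R^p$\\
$e$, $D_e$ & Encoder with values in $\R^k$, and its Jacobian\\
$Y,Y'$ & Conditionally independent draws of the data given the code\\
$R_\beta(e)$ & The objective $\E\|Y-Y'\|^\beta$\\
$\mathcal L_x$, $\mu_x$ & Level set through $x$, and its measure \eqref{eq:mu}\\
$Z$, $c$, $V$ & Mass, center and unnormalized variance of $\mu_x$\\
$U$ & Points of positive density where $D_e$ has rank $k$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proof of the score identity}
\label{app:main}

\subsubsection{Proof of Lemma~\ref{lem:zero}}

Fix $\varepsilon>0$, and let $C_1,C_2,\dots$ be the open cubes, of diameter $\varepsilon$, of a grid in $\R^p$. Choose a smooth cutoff $\varphi_j$, compactly supported in $C_j$, whose plateau $K_j=\{\varphi_j=1\}$ is so large that $\E[\|X\|^\beta;\,X\in C_j\setminus K_j]\le2^{-j}\varepsilon$. The faces of the grid are null, so the set $B=\R^p\setminus\bigcup_jK_j$ satisfies
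\[
\E[\|X\|^\beta;\,X\in B]\le\varepsilon .
\]

Choose heights $a_1,a_2,\ldots>0$ in turn, so that $a_j\|\nabla\varphi_j\|_\infty\le1$ and
\begin{equation}\label{eq:generic}
\Pr\bigl(a_i\varphi_i(X)=a_j\bigr)=0\qquad\text{for all } i\ne j .
\end{equation}
Each $\varphi_i(X)$ has at most countably many atoms, so \eqref{eq:generic} forbids only countably many values at each step. The encoder
\[
e=\Bigl(\sum_ja_j\varphi_j,\,0,\dots,0\Bigr)
\]
is smooth and $1$-Lipschitz, because the supports are disjoint and locally finite. By \eqref{eq:generic}, the events $\{e_1(X)=a_j\}$ and $\{X\in K_j\}$ agree almost surely.

Both $Y$ and $Y'$ have the law of $X$, and $e(Y)=e(Y')$ almost surely. So, almost surely, either they lie in the same $K_j$ or both lie in $B$. Using $\|Y-Y'\|^\beta\le2^\beta(\|Y\|^\beta+\|Y'\|^\beta)$ in the second case gives
\[
R_\beta(e)\le\varepsilon^\beta+2^{\beta+1}\varepsilon .
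\]
Hence the infimum is zero.

For an optimal $e^*$ we therefore have $Y=Y'$ almost surely. Two independent draws from a law agree almost surely only if it is a point mass. Thus the conditional law of $X$ is almost surely a point mass, that is, $X=g(e^*(X))$ almost surely for a Borel map $g$. The encoder is injective on $\{x:g(e^*(x))=x\}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:inj}}

Let $e$ be injective on a set $A$ of probability one. Then $N=\{P>0\}\setminus A$ is Lebesgue-null. Suppose that $e(y)=e(y')=z$ for distinct $y,y'\in U$.

Append $p-k$ affine coordinates to $e$ to obtain a $C^1$ map $F:\R^p\to\R^p$ with $F(y)=(z,0)$ and invertible derivative at $y$. Construct $G$ in the same way at $y'$. By the inverse function theorem, $F$ and $G$ have local inverses $\psi$ and $\chi$ on a common ball around $(z,0)$, with disjoint images inside the open set $\{P>0\}$.

A $C^1$ map of $\R^p$ to itself sends null sets to null sets, so the ball contains a point $w\notin F(N)\cup G(N)$. Then $\psi(w)$ and $\chi(w)$ are distinct points of $A$ with the same code $w_{1:k}$, a contradiction. \qed

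\subsubsection{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:mu} and Assumption~\ref{as:rank}, $\mu_x$ is carried by $\mathcal L_x\cap U$. By the two lemmas, this set has at most one point. Since $Z(x)>0$, it has exactly one point $u$, and $\mathcal H^{p-k}(\{u\})>0$. Hence
\begin{equation}\label{eq:point}
k=p,\qquad Z(x)=\frac{P(u)}{|\det D_{e^*}(u)|}<\infty,\qquad c(x)=u,\qquad V(x)=0 .
\end{equation}
At $y=u$, both sides of \eqref{eq:cleared} are therefore zero.

Since $\mathcal H^0$ is counting measure, Assumption~\ref{as:rank} gives full rank at every point of $\mathcal L_x$. Any other $y\in\mathcal L_x$ lies outside $U$, and so has $P(y)=0$. Such a point minimizes $P$, so $\nabla P(y)=0$, and again both sides vanish. This proves \eqref{eq:cleared}. Division gives \eqref{eq:quot} wherever it is defined. \qed

\subsection{Proof of Corollary~\ref{cor:deg}}
\label{app:cor}

The claims about $\mathcal L_x$ are contained in \eqref{eq:point} and the paragraph after it. If $k=p$, the identity map has zero loss and is optimal.

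Suppose $k<p$ and $e^*$ is optimal, hence injective on a Borel set $A$ of probability one. Let $r\le k$ be the largest rank of $D_{e^*}$ on $\{P>0\}$. Near a point where it is attained, the rank is constant. The constant rank theorem gives a $C^1$ coordinate box inside $\{P>0\}$ on which $e^*$ depends only on the first $r<p$ coordinates. The set $A$ has full Lebesgue measure in this box. By Fubini's theorem it contains two points with the same first $r$ coordinates, contradicting injectivity. \qed

\subsection{Proof of Theorem~\ref{thm:ind}}
\label{app:ind}

By \eqref{eq:proper} all losses are nonnegative, and $L_p[\mathrm{id},\mathrm{id}]=0$. Hence $L_{K'}[e^*,d^*]=0$. Write $W=e^*_{1:K'}(X)$. The equality case of \eqref{eq:proper} gives
\begin{equation}\label{eq:recover}
d^*(W,\epsilon_{K'+1:p})=X\quad\text{almost surely.}
\end{equation}
The decoder is continuous and the noise has full support. So, almost surely, $d^*(W,w)=X$ for \emph{every} $w$. Thus $Q_m(X)=\delta_X$ and $L_m[e^*,d^*]=0$ for all $m\ge K'$. The pair minimizes $\sum_{m\le K'}L_m$ and makes the remaining nonnegative terms zero, so it minimizes the whole sum.

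Given $W$, the variable $X$ is almost surely constant. It is therefore conditionally independent of every random variable, and the conditional mutual information is zero. \qed

If $d^*$ is only Borel, apply Fubini's theorem to \eqref{eq:recover}. For almost every constant vector $a$, we get $d^*(W,a_{K'+1:m},\epsilon_{m+1:p})=X$ almost surely for all $m\ge K'$. The first two conclusions then hold with the extraneous coordinates set to these constants. Conditional independence holds for any extraneous coordinates, since $X$ is still a function of $W$.

\subsection{Proof of Proposition~\ref{prop:gauss}}
\label{app:gauss}

Conditional independence of $Y$ and $Y'$ gives $R_2(e)=2\,\E\|X-\E[X\mid e(X)]\|^2$.

\emph{(a)} For $e(y)=a_1y_1+a_2y_2+b$ with $(a_1,a_2)\ne0$, Gaussian regression gives
\[
\tfrac12R_2(e)=5-\frac{16a_1^2+a_2^2}{4a_1^2+a_2^2}\ \ge\ 1=\tfrac12R_2(e_0).
\]
A constant encoder has $\tfrac12R_2=5$.

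\emph{(b)} Put $T=X_1+t\eta(X)$ and $M=\E[X_2\mid T]$. Keeping only the second coordinate gives a lower bound, and predicting $X$ by $(T,0)$ gives an upper bound:
\[
1-\E M^2\ \le\ \tfrac12R_2(e_0+t\eta)\ \le\ 1+t^2\,\E\,\eta(X)^2 .
\]
It remains to show that $\E M^2=O(t^2)$. When $|t|\operatorname{Lip}(\eta)\le\frac12$, the map $y\mapsto(y_1+t\eta(y),y_2)$ is a $C^1$ diffeomorphism of $\R^2$. Let $P_t$ be the law of $(T,X_2)$. Changing variables,
\[
\KL(P_t\,\|\,P)=\E\Bigl[\tfrac t4X_1\eta(X)+\tfrac{t^2}8\eta(X)^2-\log\bigl(1+t\,\partial_1\eta(X)\bigr)\Bigr]=O(t^2).
\]
The linear terms cancel by Gaussian integration by parts, $\E[X_1\eta(X)]=4\,\E[\partial_1\eta(X)]$.

A law $\nu$ on $\R$ with mean $m$ satisfies
\[
\KL(\nu\,\|\,N(0,1))=\KL(\nu\,\|\,N(m,1))+\tfrac12m^2\ge\tfrac12m^2 .
\]
Apply this to the law of $X_2$ given $T$. Since $P$ is a product measure, the chain rule for relative entropy yields $\E M^2\le2\KL(P_t\,\|\,P)=O(t^2)$.

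\emph{(c)} The level set is the line $y_1=x_1$, and $D_{e_0}=(1,0)$. With $\rho$ the $N(0,4)$ density, $Z(x)=V(x)=\rho(x_1)$ and $c(x)=(x_1,0)$. For $y_2\ne\pm1$, the left side of \eqref{eq:quot} is $0$ and the right side is $-x_1/4$. At these points \eqref{eq:cleared} is equivalent to \eqref{eq:quot}. \qed

\begin{remark}[The step that fails in the variational argument]
The first variation is an average over level sets. In \cite[Appendix A.2]{Leban}, its vanishing is taken to imply a balance on almost every individual level set. For $\beta=2$ this balance reads
\[
\int\nabla_y\cdot\Bigl[\bigl(\|y-c\|^2-V/Z\bigr)P(y)\bigl(\eta(y)-\eta(x)\bigr)D_e(y)\Bigr]\,\delta\bigl(e(y)-e(x)\bigr)\,dy=0 .
\]
For the stationary encoder $e_0$ and $\eta(y)=\cos y_2$, the left side is
\[
\rho'(x_1)\,\E\bigl[(X_2^2-1)\cos X_2\bigr]=-\exp(-\tfrac12)\,\rho'(x_1).
\]
This integrates to zero over $x_1$, but is nonzero for every $x_1\neq0$.
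\end{remark}

\end{document}
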